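# Optimal thresholds for manipulation-proof winners in setwise voting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting scheme is $k$-wise if it only sees how many voters rank each subset of at most $k$ candidates in each order. The setwise Kemeny schemes are examples, and resistance to coalitional manipulation has been offered as an argument in their favor. We determine how strong a candidate must be before some $k$-wise scheme can make it a manipulation-proof winner.

Call a candidate $\theta$-dominant if, within every subset $S$ containing it, it comes first in a fraction at least $\theta+(1-\theta)/|S|$ of the votes. With $n\ge 4k^2/\ln k$ candidates, the optimal threshold for protecting all $\theta$-dominant candidates is $\Theta((\log k)^3/k^6)$. In large random elections where each voter casts a fixed ranking with probability $\theta$ and a uniform ranking otherwise, the optimal threshold is $0$ if $n\le 2^{k-1}$ and $2^{-\Theta(k^2)}$ if $n>2^{k-1}$. All implied constants are absolute. For $k=2$ and $n\geq 3$, both thresholds equal $1/7$.

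We also compute the exact threshold of the $k$-wise Kemeny scheme in the random model. For $k\ge3$ and $n\ge4$, it is strictly worse than that of the classical Kemeny rule.

## 1 Introduction

Throughout, $C$ is a set of $n\ge2$ candidates and $\mathcal S(C)$ is the set of strict rankings of $C$. We write $x\succ y$ when $x$ is ranked before $y$, and $\mathrm{top}_S(\pi)$ for the first member of $S\subseteq C$ in the ranking $\pi$. A voting profile $V$ gives the number $V(\pi)$ of votes for each ranking, and $|V|\geq 1$ is the total number of votes. A voting scheme $f$ assigns one winner to each profile.

Gilbert, Portoleau and Spanjaard [8] extended the Kemeny rule by counting disagreements on the winners of all subsets of at most $k$ candidates. Phung and Hamel [15] studied the majorities that force the outcome for $k=2,3$. They argued that triples make the rule more resistant to coalitional manipulation, and suggested that larger subsets bring similar benefits. This raises a question about all setwise schemes at once: *how much protection against coalitions can comparisons of $k$ candidates provide?*

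Complete protection is impossible [7, 16], and many standard rules are almost always manipulable in large uniformly random elections [11]. However, Durand [5] showed that instant-runoff voting protects every *super Condorcet winner*, that is, every candidate whose plurality score is above average in all subsets of two or more candidates containing it. He also computed, for the standard rules, the level of agreement in the perturbed culture model [17] above which manipulation disappears [5, 6]. It is $0$ for instant-runoff voting, $1/7$ for Maximin, Ranked Pairs and Schulze, and $(n-2)/(4n-5)$ for the Kemeny rule. On the other hand, Halpern, Hossain and Tucker-Foltz [9] proved that instant-runoff winners cannot be computed from comparisons of fewer than $n$ candidates. These results concern particular rules, whereas we optimize over all schemes using a given subset size.

### 1.1 $k$-wise schemes and safe winners

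Let $k\ge2$. Two profiles, or more generally two signed measures on $\mathcal S(C)$, are *$k$-equivalent* if they induce the same measure on $\mathcal S(T)$ for every $T\subseteq C$ with $|T|\le k$ (cf. [9]). A scheme is *$k$-wise* if $k$-equivalent profiles have the same winner.

Let $p_V(x,S)$ be the fraction of votes $\pi$ of $V$ with $\mathrm{top}_S(\pi)=x$. We use the same notation for probability distributions. A scheme is *top $k$-wise* if it depends only on the shares $p_V(x,S)$ with $|S|\le k$. The $k$-wise Kemeny scheme is of this more restrictive kind.

**Definition 1.** A profile $V'$ is an *$(x,y)$-deviation* of $V$ if $|V'|=|V|$ and $V'(\pi)\ge V(\pi)$ whenever $x\succ y$ in $\pi$. The candidate $x$ *wins safely* in $V$ if $f(V')\ne y$ for every $y\neq x$ and every $(x,y)$-deviation $V'$ of $V$.

The $(x,y)$-deviations are exactly the profiles that the voters who prefer $y$ to $x$ can produce, and they include $V$ itself. Thus $x$ wins safely if and only if $f(V)=x$ and $V$ is not coalitionally manipulable.

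### 1.2 Two optimal thresholds

A candidate $x$ is *$\theta$-dominant* in $V$ if
$$p_V(x,S)\ge\theta+\frac{1-\theta}{|S|}\qquad\text{for all } S\ni x .$$
The super Condorcet winners are the candidates that are $\theta$-dominant for some $\theta>0$. Let $\alpha(k,n)$ be the infimum of all $\theta\in(0,1]$ such that, under some $k$-wise scheme, every $\theta$-dominant candidate wins safely. This threshold involves no probabilistic assumption.

Let $U$ be the uniform distribution on $\mathcal S(C)$. In the *perturbed culture* with concentration $\theta$ and reference ranking $\sigma$, one draws $m$ independent votes from
$$P_{\theta,\sigma}=\theta\,\delta_\sigma+(1-\theta)U .$$
A scheme is *resistant at $\theta$* if, for every $\sigma$, the first candidate of $\sigma$ wins safely with probability tending to $1$ as $m\to\infty$, with $n$ fixed. Let $\beta(k,n)$ be the infimum of all $\theta\in(0,1]$ at which some $k$-wise scheme is resistant.

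The first candidate of $\sigma$ has expected share $\theta+(1-\theta)/|S|$ in every set $S$ containing it. The law of large numbers therefore gives $\beta(k,n)\le\alpha(k,n)$.

### 1.3 Summary

| Threshold | Range | Value | Reference |
|---|---|---|---|
| $\alpha(k,n)$ | $n\ge4k^2/\ln k$ | $\Theta((\log k)^3/k^6)$ | Theorem 4 |
| $\beta(k,n)$ | $n>2^{k-1}$ | $2^{-\Theta(k^2)}$ | Theorem 7 |
| $\beta(k,n)$ | $n\le2^{k-1}$ | $0$ | Theorem 7 |
| $\alpha(2,n)$ and $\beta(2,n)$ | $n\ge3$ | $1/7$ | Theorem 12 |
| $k$-wise Kemeny, perturbed culture | $n\to\infty$ | $k/(3k+2)$ | Theorem 13 |

The lower bounds on $\alpha$ and $\beta$ hold for all $k$-wise schemes, with no assumption of neutrality, continuity or efficiency. The upper bounds are obtained by top $k$-wise schemes that elect the Condorcet winner whenever there is one.

The data used by the setwise Kemeny schemes can thus provide strong protection, with a subset size independent of the number of candidates. In the perturbed culture, taking medians does not realize this protection. This is compatible with the theorems of [15], which concern the majorities needed to win.

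## 2 Preliminaries

We often generate rankings by giving each candidate a score in $[0,1]$ and ranking higher scores first. Independent uniform scores give $U$. The following two observations are used in both of our constructions.

**Lemma 2.** *Fix a candidate $a$. The average over $V$ of a polynomial of degree at most $k-1$ in the indicators $\mathbf 1[a\succ z]$, $z\ne a$, is determined by the shares $p_V(a,S)$ with $|S|\le k$.*

*Proof.* The average of $\prod_{z\in T}\mathbf 1[a\succ z]$ is $p_V(a,T\cup\{a\})$. ∎

**Lemma 3.** *Suppose that the shares $p_V(x,S)$ with $|S|\le k$ determine an acyclic relation $\rhd$ on $C$, contained in the strict majority relation. Then some Condorcet-consistent top $k$-wise scheme never elects a candidate $y$ such that $x\rhd y$ for some $x$.*

*Proof.* Elect the Condorcet winner if there is one. It has no incoming arc. Otherwise elect the first candidate, in a fixed list, with no incoming arc. One exists by acyclicity. ∎

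Acyclic disqualification relations based on plurality shares appear in Munsterhjelm's *resistant set* [14], which uses subsets of all sizes. Our task is to exclude cycles much longer than $k$.

## 3 An optimal quantitative Condorcet criterion for safe winners

**Theorem 4.** *There is an absolute constant $A$ such that, for all $k,n\ge2$,*
$$\alpha(k,n)\le\min\left\{\frac1{k^3-k+1},\ A\,\frac{(\ln k)^3}{k^6}\right\}.$$
*Conversely, if $n\ge4k^2/\ln k$, then*
$$\alpha(k,n)\ge\left(\frac{\ln k}{24k^2}\right)^3 .$$
*Moreover, $\alpha(k,n)=0$ if and only if $n\le k$.*

For example, the explicit upper bound is $1/7$, $1/25$, $1/61$ and $1/121$ for $k=2,3,4,5$.

### 3.1 Construction of the scheme

We use approximate inclusion–exclusion [13, 10] in the following sharp form [1, 4].

> There is an absolute constant $A_0$ such that, for all $d\ge1$ and $0<\varepsilon\le1/3$, some real polynomial of degree at most $A_0\sqrt{d\ln(1/\varepsilon)}$ is within $\varepsilon$ of $b_1b_2\cdots b_d$ at every point of $\{0,1\}^d$.

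*Proof of the upper bounds.* Put $a_s=\theta+(1-\theta)/s$. Let $K\ge2$ and $0\le 4\varepsilon<\theta$. Suppose that the shares of subsets of size at most $k$ provide estimates $\tilde p_V(x,S)$ within $\varepsilon$ of $p_V(x,S)$ for all $|S|\le K$. Declare $x\rhd y$, for $x\neq y$, if
$$\tilde p_V(x,S)\ge a_{|S\cup\{y\}|}-\varepsilon\qquad\text{for all }S\ni x\text{ with }2\le|S|\le K .$$

If $x$ is $\theta$-dominant in $V$ and $V'$ is an $(x,y)$-deviation, then
$$p_{V'}(x,S)\ge p_V(x,S\cup\{y\})\ge a_{|S\cup\{y\}|}.$$
Hence $x\rhd y$ in $V'$. It remains to check the hypotheses of Lemma 3.

In any profile, $x\rhd y$ implies $p_V(x,S)\ge a_{|S\cup\{y\}|}-2\varepsilon$ for the sets $S$ above. In particular, $p_V(x,\{x,y\})>1/2$. Suppose that $\rhd$ has a cycle of length $\ell\le K$. Adding the shares in its vertex set gives
$$1\ge\ell(a_\ell-2\varepsilon)=1+(\ell-1)\theta-2\ell\varepsilon>1,$$
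a contradiction. For a longer cycle, add the shares in a set of $K$ consecutive vertices:
$$1\ge(K-1)a_K+a_{K+1}-2K\varepsilon=1+(K-1)\theta-\frac{1-\theta}{K(K+1)}-2K\varepsilon. \tag{3.1}$$

First take $K=k$ and $\varepsilon=0$. Then (3.1) fails whenever $\theta>1/(k^3-k+1)$. If $n\le k$, there are no longer cycles, so every $\theta>0$ works.

Next take $K=\lfloor ck^2/\ln k\rfloor$, $\varepsilon=K^{-3}$ and $\theta=8K^{-3}$, where $c>0$ is a small absolute constant. For large $k$ we have $K\geq 3$ and $A_0\sqrt{3K\ln K}\le k-1$. Applying the quoted result to the indicators $\mathbf 1[x\succ z]$, $z\in S\setminus\{x\}$, and using Lemma 2, we obtain the required estimates. Inequality (3.1) fails because $(K-1)\theta\ge4/K^2$, while the two subtracted terms total less than $3/K^2$. The remaining bounded values of $k$ are absorbed into $A$. ∎

### 3.2 Optimality

We combine two distributions. The first gives every candidate of a cycle an advantage in the proper subsets that contain its successor. The second gives one candidate an advantage in large subsets that no $k$-wise scheme can see.

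**Lemma 5.** *Let $n\ge3$ and $C=\mathbb Z_n$. There is a rotation-invariant distribution $\mu$ with rational probabilities such that, whenever $\{i,i+1\}\subseteq S\subsetneq C$ and $s=|S|$,*
$$p_\mu(i,S)\ge\frac1s+\frac1{108s^3}.$$

*Proof.* On $[0,1]^2$ define
$$\varphi(u,v)=\operatorname{sgn}(u-v)-2(u-v)-(2u-1)(2v-1).$$
Then $|\varphi|\le2$, and the integral of $\varphi$ in either variable vanishes. So, with $\varepsilon=1/12$, the function $1+\varepsilon\varphi$ is a probability density with uniform marginals. Direct integration gives
$$\int_0^t\varphi(t,v)\,dv=2t^2(1-t),\qquad\int_0^t\varphi(u,t)\,du=-2t(1-t)^2,\qquad\iint_{[0,t]^2}\varphi=-t^2(1-t)^2 .$$

Select a uniformly random rotation of a fixed maximum matching of the cycle $\mathbb Z_n$. Each arc $(j,j+1)$ is selected with probability $q=\lfloor n/2\rfloor/n\ge1/3$. Independently for each selected arc, draw the scores of $j$ and $j+1$ with density $1+\varepsilon\varphi$. Give any unmatched candidate an independent uniform score. The resulting distribution $\mu$ is rotation-invariant. It is rational because the density is a polynomial with rational coefficients on each order simplex.

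Let $X$ indicate that $(i,i+1)$ is selected. Let $Y$ indicate that $(i-1,i)$ is selected and lies in $S$. Let $Z$ count the selected arcs in $S\setminus\{i\}$. Given the matching and the score $t$ of $i$, the probability that $i$ is first in $S$ is
$$t^{s-1}\bigl(1+2\varepsilon t(1-t)\bigr)^X\bigl(1-2\varepsilon(1-t)^2\bigr)^Y\bigl(1-\varepsilon(1-t)^2\bigr)^Z. \tag{3.2}$$

Put $D=2Y+Z$. Since $S\ne C$, the set $S$ contains at most $s-2$ arcs other than $(i,i+1)$. Hence $D\le s-1$ and $\mathbb ED\le q(s-1)$. The product of the last two factors in (3.2) is at least $1-\varepsilon D(1-t)^2$, so (3.2) is at least
$$t^{s-1}\bigl[1+2\varepsilon Xt(1-t)-\varepsilon D(1-t)^2-2\varepsilon^2sXt(1-t)^3\bigr].$$
Averaging over the matching and integrating in $t$, we obtain
$$
\begin{aligned}
p_\mu(i,S)-\frac1s&\ge\frac{\varepsilon q}{(s+1)(s+2)}\left[2-\frac{2(s-1)}s-\frac{12\varepsilon s}{(s+3)(s+4)}\right]\\
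&\ge\frac{\varepsilon q(2-12\varepsilon)}{s(s+1)(s+2)}\ge\frac1{108s^3}.\qquad ∎
\end{aligned}
$$

**Lemma 6.** *For each candidate $i$ there is a rational distribution $U_i$, $k$-equivalent to $U$, such that for every $S\ni i$ of size $s$,*
$$p_{U_i}(i,S)=\frac1s+e(s),\qquad e(s)=\frac1{k^2}\prod_{j=1}^k\frac{s-j}{s+j-1}.$$
*We have $e(s)=0$ for $s\le k$, $e(s)>0$ for $s>k$, and $e(s)\ge k^{-3}$ for $s\ge4k^2/\ln k$.*

*Proof.* Let $R(t)=\sum_{j=0}^{k-1}(2j+1)L_j(2t-1)$, where $L_j$ is the Legendre polynomial normalized by $L_j(1)=1$. Orthogonality gives $\int_0^1gR=g(1)$ for every polynomial $g$ of degree less than $k$. Since $|L_j|\le1$ on $[-1,1]$, we also have $|R|\le k^2$ on $[0,1]$. Thus
$$\lambda=(1-k^{-2}R(t))\,dt+k^{-2}\delta_1$$
is a probability measure whose moments of order less than $k$ are those of the uniform law.

Draw the score of $i$ from $\lambda$ and the other scores uniformly, all independently. This defines a rational distribution $U_i$. Given the score $t$ of $i$, the probability of any order on at most $k$ candidates is a polynomial in $t$ of degree less than $k$. So $U_i$ is $k$-equivalent to $U$.

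We have
$$p_{U_i}(i,S)=\int t^{s-1}d\lambda=\frac1s+\frac1{k^2}\left(1-\int_0^1t^{s-1}R(t)\,dt\right).$$
As a function of $s$, the last parenthesis is a monic polynomial of degree $k$ divided by $s(s+1)\cdots(s+k-1)$. It vanishes at $s=1,\dots,k$, which proves the formula. If $s\ge4k^2/\ln k$, then $s\ge4k$ and the product is at least $(1-2k/s)^k\ge\exp(-4k^2/s)\ge1/k$. ∎

*Proof of the lower bounds in Theorem 4.* Let $n>k$, $C=\mathbb Z_n$ and $Q_i=(\mu+U_i)/2$. These distributions are rational and pairwise $k$-equivalent. Let $\theta_0$ be the minimum of $p_{Q_i}(i,S)-1/|S|$ over all $i$ and all $S\supseteq\{i,i+1\}$.

Rotation invariance gives $p_\mu(i,C)=1/n$, so the two lemmas show that $\theta_0>0$. Suppose now that $n\ge K_0:=4k^2/\ln k$. Using the advantage from Lemma 5 when $|S|<K_0$, and that from Lemma 6 otherwise, we get
$$\theta_0\ge\min\left\{\frac1{216K_0^3},\frac1{2k^3}\right\}=\left(\frac{\ln k}{24k^2}\right)^3 .$$

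It remains to prove $\alpha(k,n)\ge\theta_0$ for every $n>k$. Clear denominators so that the $Q_i$ become profiles of a common size. Obtain $V_i$ from $Q_i$ by replacing each vote with $i+1\succ i$ by a vote that ranks $i+1$ first and $i$ second. Then $Q_i$ is an $(i,i+1)$-deviation of $V_i$.

The share of $i$ in sets containing $i+1$ is unchanged. At least a quarter of the votes were replaced, since $U_i(i+1\succ i)=1/2$. Hence, if $S\ni i$ has size $s\ge2$ and omits $i+1$,
$$p_{V_i}(i,S)\ge p_{Q_i}(i,S\cup\{i+1\})+\frac14\ge\frac1{s+1}+\theta_0+\frac14\ge\frac1s+\theta_0 .$$
Therefore $i$ is $\theta_0$-dominant in $V_i$.

A $k$-wise scheme elects the same candidate in all the $Q_j$. Write this candidate as $i+1$. Then $i$ does not win safely in $V_i$. ∎

## 4 The optimal critical concentration of $k$-wise schemes

In the perturbed culture, the optimal threshold is much smaller than the worst-case threshold for large $k$.

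**Theorem 7.** *Let $k,n\ge2$. If $n\le2^{k-1}$, then a single top $k$-wise scheme is resistant at every $\theta>0$, so $\beta(k,n)=0$. If $n>2^{k-1}$, then*
$$2^{-3k^2-O(k\log k)}\le\beta(k,n)\le2^{-k^2/8+O(k\log k)},$$
*with absolute implied constants.*

For example, with four candidates, triples already give the same threshold as instant-runoff voting. With five candidates they do not.

### 4.1 Construction of the scheme

Every ranking of a cycle $\mathbb Z_\ell$ has some $i$ with $i\succ i+1$. We distribute almost all of each vote among these indices, using few comparisons. Integers below also denote their residues modulo $\ell$.

**Lemma 8.** *Let $u<v$ be integers with $v-u<\ell$ and $v-u\le2^r$, and let $a\in\{u,v\}$. The event $\{u\succ v\}$ can be partitioned into events $E_i\subseteq\{i\succ i+1\}$, $u\le i<v$, each a conjunction of at most $r+1$ comparisons with $a$. If $a=u$, then $E_u$ contains all rankings beginning with $u$.*

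*Proof.* Perform a binary search on $[u,v]$. If the rounded midpoint is ranked before $a$, make it the new left endpoint. Otherwise make it the new right endpoint. The left endpoint always equals or precedes $a$, and the right endpoint always equals or follows $a$. After at most $r$ steps the interval is some $[i,i+1]$, and then $i\succ i+1$. Exactly one branch leads to each $i$, and it defines $E_i$. If $a=u$ is ranked first, the left endpoint never moves. ∎

**Lemma 9.** *Put $\delta=0$ if $2\le\ell\le2^{k-1}$. Put $\delta=(2k\,2^{-k/2})^{\lfloor k/4\rfloor}$ if $\ell>2^{k-1}$ and $k\ge4$. In both cases there are functions $w_i\ge0$ on $\mathcal S(\mathbb Z_\ell)$, $i\in\mathbb Z_\ell$, such that:*

1. *each $w_i$ is a polynomial of degree at most $k-1$ in the comparisons with a single candidate;*
2. *$w_i$ vanishes unless $i\succ i+1$;*
3. *$\sum_iw_i\le1$ everywhere, and the uniform average of $\sum_iw_i$ is at least $1-\delta$;*
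4. *for two indices $i$, we have $w_i=1$ on all rankings beginning with $i$.*

*Proof.* **Case 1: $\ell\le2^{k-1}$.** Let $h=\lfloor\ell/2\rfloor$. Apply Lemma 8 with $r=k-2$ to $[0,h]$ and to $[h,\ell]$, taking $a$ to be the left endpoint each time. Exactly one of $0\succ h$ and $h\succ0$ holds, so the events $E_i$ partition all rankings. Take $w_i=\mathbf 1_{E_i}$. Property 4 holds for $i=0,h$.

**Case 2: $\ell>2^{k-1}$.** Let $t=2\lfloor k/4\rfloor$, $r=k-2-t$ and $L=2^r$. Note that $2L<\ell$. Put $\chi_j=\mathbf 1[j\succ0]$ and
$$\Delta=\frac1L\sum_{j=1}^L(\chi_j-\chi_{-j}),\qquad\text{so that}\qquad1-\Delta=\frac1L\sum_{j=1}^L\bigl(\mathbf 1[0\succ j]+\mathbf 1[-j\succ0]\bigr).$$
Apply Lemma 8 with $a=0$ to each of these $2L$ events. This writes $1-\Delta=\sum_ig_i$, where $g_i\ge0$ vanishes unless $i\succ i+1$ and has degree at most $r+1$ in the $\chi_j$. When $0$ is ranked first, $g_0=1$ and $\Delta=0$. Define
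$$w_i=(1-\chi_{-1})(1+\Delta+\dots+\Delta^{t-1})\,g_i+\mathbf 1[i=-1]\,\chi_{-1}.$$

The geometric sum is nonnegative because $|\Delta|\le1$. The degree is at most $t+r+1=k-1$. Property 2 is clear, and property 4 holds for $i=-1,0$. Since $t$ is even,
$$\sum_iw_i=1-(1-\chi_{-1})\Delta^t\in[1-\Delta^t,\,1].$$

Under independent uniform scores, condition on the score of $0$. The variables $\chi_j-\chi_{-j}$ are then independent, symmetric and bounded by $1$. Comparing their moments with those of standard Gaussian variables gives
$$\mathbb E\Delta^t\le(t-1)!!\,L^{-t/2}\le(t/L)^{t/2}\le\delta .\qquad ∎$$

*Proof of the upper bounds in Theorem 7.* If $k\le3$ and $n>2^{k-1}$, the bound is absorbed by the implied constant. Otherwise Lemma 9 applies to every $\ell\in\{2,\dots,n\}$. Let $\delta$ be the largest of the corresponding values.

For an injection $\gamma\colon\mathbb Z_\ell\to C$, each vote induces a ranking of $\mathbb Z_\ell$. Let $w_i(V,\gamma)$ be the average of $w_i$ over these induced rankings. Set
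$$\Phi_\ell(x,y)=\sum_{i\in\mathbb Z_\ell}\min\{w_i(V,\gamma):\gamma(i)=x,\ \gamma(i+1)=y\}.$$
Declare $x\rhd y$ if $\Phi_\ell(x,y)>1$ for all $2\le\ell\le n$. By Lemma 2, this relation depends only on shares in subsets of size at most $k$. It is contained in the strict majority relation, since $\Phi_2(x,y)=2p_V(x,\{x,y\})$.

Suppose that distinct candidates form a cycle $z_0\rhd z_1\rhd\dots\rhd z_{\ell-1}\rhd z_0$. With $\gamma_j(i)=z_{i+j}$, property 3 gives the contradiction
$$\ell\ge\sum_{j}\sum_iw_i(V,\gamma_j)\ge\sum_j\Phi_\ell(z_j,z_{j+1})>\ell .$$
So Lemma 3 provides a scheme.

Let $x$ be the first candidate of $\sigma$ and let $y\ne x$. At the distribution $P_{\theta,\sigma}$, properties 3 and 4 give
$$\Phi_\ell(x,y)\ge2\theta+(1-\theta)(1-\delta)\ge1+\theta-\delta .$$
If $\theta>\delta$, then by continuity and the law of large numbers, $x\rhd y$ for all $y\ne x$ with probability tending to $1$. By nonnegativity and property 2, an $(x,y)$-deviation cannot decrease $\Phi_\ell(x,y)$. Hence the scheme is resistant at every $\theta>\delta$. ∎

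### 4.2 A signed unanimous cycle

No election is unanimous on every arc of a cycle. We now show that, when negative weights are allowed, $k$-wise data cannot detect this contradiction on a cycle of length
$$N=2^{k-1}+1 .$$
The construction adapts to rankings of a cycle the Nullstellensatz designs of Buss and Pitassi [2] and their connection with reversible pebbling [3]. Step 1 is a periodic version of the analysis of pebble configurations by Li, Tromp and Vitányi [12].

**Lemma 10.** *There are pairwise $k$-equivalent integer-valued signed measures $\nu_i$ on $\mathcal S(\mathbb Z_N)$, $i\in\mathbb Z_N$, of total mass $1$, such that $\nu_i$ is supported on $\{i+1\succ i\}$ and $\|\nu_i\|_1\le3(4N+1)^k$.*

*Proof.* **Step 1: good configurations.** A *configuration* is a set $J$ of at most $k$ positive integers with distinct residues modulo $N$. Put
$$\overline J=\mathbb Z_{\le0}\cup\{u-tN:u\in J,\ t\in\mathbb Z_{\ge0}\}.$$
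Call $u\in J$ *removable* if there is a witness $v\in\overline{J\setminus\{u\}}$ with $1\le u-v\le2^{k-|J|}$. Call $J$ *good* if it can be emptied by successively deleting removable elements. Reading the deletions backwards shows that every element of a good configuration is at most $2^{k-1}+\dots+2+1<2N$.

Suppose that $u\ne u'$ are both removable in $J$, with witnesses $v,v'$. We claim that $u$ is removable in $J\setminus\{u'\}$. This is clear if $v\in\overline{J\setminus\{u,u'\}}$. Otherwise $v=u'-tN$ for some $t\ge0$. Then $v''=v'-tN$ belongs to $\overline{J\setminus\{u'\}}$, and
$$2\le u-v''\le2^{k-|J|+1}\le2^{k-1}<N .$$
So $v''\not\equiv u\pmod N$. Hence $v''\in\overline{J\setminus\{u,u'\}}$, and it is the required witness.

It follows by induction on $|J|$ that deleting *any* removable $u$ from a good $J$ leaves a good configuration. Indeed, suppose that a successful sequence of deletions starts with $u'\ne u$. The claim and the induction hypothesis show that $J\setminus\{u,u'\}$ is good. The claim also shows that $u'$ is removable in $J\setminus\{u\}$, which is therefore good. In particular, for every configuration $J$,
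$$u\in J\ \text{ and }\ u-1\in\overline{J\setminus\{u\}}\quad\Longrightarrow\quad\bigl(J\text{ is good}\iff J\setminus\{u\}\text{ is good}\bigr). \tag{4.1}$$

**Step 2: a signed measure on heights.** Give each $i\in\{1,\dots,N\}$ a height $h_i\in\{i-N,i,i+N\}$, and read indices modulo $N$. For $u\in\mathbb Z$ let $\xi_u=\mathbf 1[h_u\ge u]$. Thus $\xi_u=1$ for $u\le0$, $\xi_u=0$ for $u>2N$, and $\xi_u\xi_{u+N}=\xi_{u+N}$.

The monomials $\xi_J=\prod_{u\in J}\xi_u$, where $J\subseteq\{1,\dots,2N\}$ has distinct residues, form a basis of the functions of the heights. In the dual basis, $J$ corresponds to the product of the signed measures $\delta_u-\delta_{u-N}$, $u\in J$, with point masses at the lowest heights in all other coordinates. Let $\Lambda$ be the sum of these products over all good $J$. Then $\Lambda(\xi_J)$ is $1$ if $J$ is good and $0$ otherwise. Also, $\Lambda$ is integer-valued, has total mass $1$, and satisfies
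$$\|\Lambda\|_1\le\sum_{r\le k}\binom{2N}r2^r\le(4N+1)^k .$$

Let $T\subseteq\mathbb Z_N$ contain $i$ and $i+1$, with $|T|\le k$. We claim that, for $u\in\{i-N,i,i+N\}$ and every function $g$ of the heights in $T$,
$$\Lambda\bigl(\xi_u(1-\xi_{u+1})g\bigr)=0. \tag{4.2}$$
The function $\xi_ug$ is a combination of monomials $\xi_J$ with residues in $T$ and $u\in\overline J$. So it suffices to show $\Lambda(\xi_J)=\Lambda(\xi_J\xi_{u+1})$ for such $J$.

- If $u+1\in\overline J$, the two functions are equal.
- If $u=2N$, then $u\in J$, so $J$ is not good and both values are $0$.
- Otherwise let $J_0=J\setminus\{u+1-N\}$. Then $\xi_J\xi_{u+1}=\xi_{J_0\cup\{u+1\}}$, and both $u$ and $u-N$ lie in $\overline{J_0}$. The sets $J$ and $J_0\cup\{u+1\}$ have size at most $|T|\le k$. By (4.1), each is good if and only if $J_0$ is good.

This proves (4.2). The heights are distinct, so ranking by decreasing height sends $\Lambda$ to a signed measure $\nu$ on $\mathcal S(\mathbb Z_N)$. We have
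$$\mathbf 1[h_i>h_{i+1}]=\sum_{u\in\{i-N,i,i+N\}}\mathbf 1[h_i=u]\,\xi_u(1-\xi_{u+1}).$$
By (4.2), the restriction of $\nu$ to $\{i\succ i+1\}$ therefore induces the zero measure on $\mathcal S(T)$ for every $T$ as above.

**Step 3: moving the support.** For $\pi$ with $i\succ i+1$, obtain $\pi'$ by moving $i$ to the bottom, $\pi''$ by moving $i+1$ to the top, and $\pi'''$ by doing both. Define $\nu_i$ from $\nu$ by replacing each such $\delta_\pi$ with $\delta_{\pi'}+\delta_{\pi''}-\delta_{\pi'''}$. The support, mass and norm are as required.

Let $|T|\le k$. If $T$ omits $i$ or $i+1$, each replacement preserves the measure induced on $\mathcal S(T)$. If $T$ contains both, the three moves commute with restriction to $T$. By Step 2, the replaced part then induces zero both before and after the replacement. Hence $\nu_i$ is $k$-equivalent to $\nu$. ∎

### 4.3 Optimality

Let $n\ge N$, and identify a subset $W\subseteq C$ with $\mathbb Z_N$. Put $y^-=y-1$ for $y\in W$, and $y^-=0\in W$ for $y\notin W$. The next lemma spreads out the signed measures with a bound that does not depend on $n$.

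**Lemma 11.** *There are pairwise $k$-equivalent rational signed measures $\mu_y$ on $\mathcal S(C)$, $y\in C$, of total mass $1$, such that $\mu_y$ is supported on $\{y\succ y^-\}$ and $|\mu_y|\le HU$ pointwise, where*
$$H=3\cdot2^{k+1}(4N+1)^k(2N+1)^k\bigl((2k+2)N\bigr)^{k+2}=2^{3k^2+O(k\log k)}.$$

*Proof.* Fix $y$, a number $\tau\in(0,1/2]$ and a ranking $\omega$ of $W$. Divide $[0,\tau]$ into $N$ equal intervals, and assign them to the members of $W$ so as to realize $\omega$. Draw independent scores as follows. Each member of $W$ is uniform on its interval. Each candidate outside $W$ is uniform on $[0,1]$, except that $y$, if $y\notin W$, is uniform on $[\tau,1]$.

Sum these product measures with weights $\nu_{y^-}(\omega)$. The result is a signed measure $\mu_{y,\tau}$ on scores, of total mass $1$ and supported on $\{y\succ y^-\}$.

Let $|T|\le k$. Once we specify which members of $T\setminus W$ fall in $[0,\tau]$, the law of the order on $T$ does not depend on $\tau$. The mass of each order on $T$ is therefore a polynomial in $\tau$ of degree at most $k$. At $\tau=0$, these polynomials describe a uniform order on $T\setminus W$ followed by $T\cap W$ ordered according to $\nu_{y^-}$. By Lemma 10, this does not depend on $y$. Since the $(k+1)$st finite difference of each polynomial vanishes, the measures
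$$\mu_y'=\sum_{j=1}^{k+1}(-1)^{j-1}\binom{k+1}j\,\mu_{y,\,j/(2k+2)}$$
induce pairwise $k$-equivalent measures of mass $1$ on rankings.

Let $R_z$ be the linear operator that replaces the score of $z$ by an independent uniform score. With $Y=W\setminus\{y,y^-\}$, put
$$\mu_y''=\sum_{Z\subseteq Y,\ |Z|\le k}\ \prod_{z\in Z}(I-R_z)\prod_{z\in Y\setminus Z}R_z\ \mu_y' .$$
Without the restriction on $|Z|$, this sum would be $\mu_y'$. An omitted term has zero marginal on any $k$ coordinates, because some $z\in Z$ lies outside them. So $\mu''_y$ has the same marginals as $\mu'_y$ on at most $k$ coordinates. It is still supported on $\{y\succ y^-\}$, since these two scores are untouched.

When expanded, $\mu_y''$ is an integer combination of product probability measures, with total absolute weight at most $3(4N+1)^k\,2^{k+1}(2N+1)^k$. In each product, all but at most $k+2$ scores are uniform on $[0,1]$. The others are uniform on rational intervals, with density at most $(2k+2)N$. So the density of $\mu_y''$ is bounded in absolute value by $H$. Let $\mu_y$ be the induced measure on rankings. ∎

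*Proof of the lower bound in Theorem 7.* Let $0<\theta\le1/(4NH)$ and let $f$ be a $k$-wise scheme. For each $x\in W$, fix a ranking $\sigma_x$ beginning with $x$. Call a profile $V$ with $m$ votes *$x$-typical* if $|V/m-P_{\theta,\sigma_x}|\le\theta U$ pointwise. A sample from $P_{\theta,\sigma_x}$ is $x$-typical with probability tending to $1$.

Take any $x$-typical profiles $V_x$, $x\in W$, and let $M$ be their pointwise maximum. Then
$$\frac m2\,U\le M\le m\Bigl(U+\theta\sum_{x\in W}\delta_{\sigma_x}\Bigr),\qquad\text{so}\qquad 0\le|M|-m\le N\theta m .$$
Let $D$ be a common denominator of all the $\mu_y$. Add fewer than $D$ votes to $M$ so that $g=|M|-m$ is a multiple of $D$. For large $m$ we have $g\le2N\theta m$, and hence $gH\le m/2$. Consequently,
$$Q_y=M-g\mu_y\qquad(y\in C)$$
are nonnegative integer profiles with $m$ votes. They are pairwise $k$-equivalent. On $\{y^-\succ y\}$ we have $Q_y=M\ge V_{y^-}$, so $Q_y$ is a $(y^-,y)$-deviation of $V_{y^-}$.

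Let $y$ be the common winner of these profiles. Then $y^-$ does not win safely in $V_{y^-}$. The typical profiles were arbitrary, so for every large $m$ some $x\in W$ wins safely in *no* $x$-typical profile. Thus $f$ is not resistant at $\theta$, and $\beta(k,n)\ge1/(4NH)$. ∎

## 5 Pairwise schemes revisited

**Theorem 12.** *For every $n\ge3$, we have $\alpha(2,n)=\beta(2,n)=1/7$.*

Together with [6], this shows that Maximin, Ranked Pairs and Schulze have the best possible threshold among pairwise schemes. Since $\alpha(3,n)\le1/25$, triples strictly improve both optimal thresholds for every $n\ge3$.

*Proof.* By Theorem 4, it suffices to show that no $2$-wise scheme is resistant at any $\theta<1/7$. We use the notation of Section 4.3 with $W=\mathbb Z_3$. For $x\in W$, let $\sigma_x$ begin with $x\succ x+1\succ x+2$ and continue with a fixed order of $C\setminus W$. Choose a rational $\eta>0$ with $\eta H<1-7\theta$. Then choose a rational $\theta'>0$ so close to $\theta$ that $\eta H<1-7\theta'$ and $(1+\eta)P_{\theta',\sigma}>P_{\theta,\sigma}$ pointwise.

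Given $y\in C$, put $x=y^-$, $z=x+2$ and $B=C\setminus\{x,y,z\}$. Consider the equal mixture of
$$B\succ z\succ y\succ x,\qquad y\succ z\succ x\succ B,\qquad y\succ(B\cup\{z\})\succ x,$$
where each block is ordered uniformly. Its pairwise probabilities are those of $U$ conditioned on $y\succ x$, except that $z\succ x$ has probability $1$ instead of $2/3$.

In $P_{\theta',\sigma_x}$, replace a fraction $6\theta'/(1-\theta')<1$ of the mass of each ranking with $y\succ x$ by this mixture. Call the result $Q_y^0$, and note that $Q_y^0\ge(1-7\theta')U$. The replacement raises the probability of $z\succ x$ by $\theta'$ and affects no other pair. Thus the three arcs of $W$, and the pairs not contained in $W$ in their reference order, all have probability $(1+\theta')/2$. The $Q_y^0$ are therefore pairwise $2$-equivalent.

By Lemma 11, the $Q_y=(1+\eta)Q_y^0-\eta\mu_y$ are pairwise $2$-equivalent rational probability distributions, and $Q_y>P_{\theta,\sigma_x}$ on $\{x\succ y\}$. Let $m\to\infty$ through multiples of a common denominator. With probability tending to $1$, the profile $mQ_y$ is an $(x,y)$-deviation of a sample from $P_{\theta,\sigma_x}$. For each such $m$, taking $y$ to be the common winner of these profiles shows that the scheme is not resistant at $\theta$. ∎

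## 6 The critical concentration of the $k$-wise Kemeny scheme

A *$k$-wise median* of $V$ is a ranking $\pi$ that maximizes the agreement
$$\sum_{2\le|S|\le k}p_V(\mathrm{top}_S(\pi),S).$$
The $k$-wise Kemeny scheme [8] elects the first candidate of a median, with ties broken in a fixed way.

Let $C=\{1,\dots,n\}$. For $2\le j\le n$, let $\mathcal F_j$ be the family of sets of size at most $k$ that contain $1$ and meet $\{2,\dots,j\}$. Define
$$c(S)=\begin{cases}\frac12-\frac1{|S|}&\text{if }2\in S,\\[2pt] \frac12-\frac1{2|S|+2}&\text{if }2\notin S,\end{cases}\qquad\rho=\max_{2\le j\le n}\frac1{|\mathcal F_j|}\sum_{S\in\mathcal F_j}c(S),\qquad\kappa(k,n)=\frac\rho{1+\rho}.$$

**Theorem 13.** *Let $k\ge2$, $n\ge3$ and $0<\theta<1$. The $k$-wise Kemeny scheme is resistant at $\theta$ if $\theta>\kappa(k,n)$. If $\theta<\kappa(k,n)$, it is coalitionally manipulable in the perturbed culture with probability tending to $1$. Moreover,*
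$$\kappa(k,n)>\kappa(2,n)=\frac{n-2}{4n-5}\quad\text{for }k\ge3,\ n\ge4,\qquad\text{and}\qquad\lim_{n\to\infty}\kappa(k,n)=\frac k{3k+2}.$$

The case $k=2$, and the idea of moving the sincere winner to the top of a competing ranking, are due to Durand [6]. The following table compares the limit with the guarantee of Theorem 4.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $k$-wise Kemeny, $n\to\infty$ | 1/4 | 3/11 | 2/7 | 5/17 | 3/10 |
| Theorem 4, every $n$ | 1/7 | 1/25 | 1/61 | 1/121 | 1/211 |

*Proof.* Let $\sigma\colon1\succ2\succ\dots\succ n$. It is the unique median of $P_{\theta,\sigma}$, so $1$ is the sincere winner with probability tending to $1$. We work with limiting frequencies. The comparisons of agreements below are strict and finite in number, so they persist in large samples.

Divide all masses by $1-\theta$ and put $r=\theta/(1-\theta)$. For a challenger $y$, the coalition has mass $1/2$. The other voters form $r\delta_\sigma$ plus the restriction of $U$ to $\{1\succ y\}$. In a set $S$ of size $s$, this restriction gives the following first-place masses.

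| | to $1$ | to $y$ | to each other member |
|---|---|---|---|
| $1,y\in S$ | $1/s$ | $0$ | $1/(2s)$ |
| $1\in S$, $y\notin S$ | $1/(s+1)$ | | $1/(2s+2)$ |
| $1\notin S$, $y\in S$ | | $1/s-1/(s+1)$ | $1/s-1/(2s+2)$ |

**Case 1: $r>\rho$.** Take a ranking that begins with $y$ and has $1$ in position $j$, and move $1$ to the top. After a relabeling that fixes $1$ and sends $y$ to $2$, the sets whose winner changes form $\mathcal F_j$. Whatever the coalition does, the table shows that each such set gains at least $r-c(S)$. The total gain is at least $(r-\rho)|\mathcal F_j|>0$. So no median begins with $y$, and $1$ wins safely.

**Case 2: $r<\rho$.** Let $j$ attain the maximum defining $\rho$. Let the coalition for $y=2$ cast the vote
$$\pi\colon2\succ\dots\succ j\succ1\succ j+1\succ\dots\succ n .$$
Moving $1$ to the top of $\pi$ now gains exactly $r-c(S)$ on each $S\in\mathcal F_j$. So $\pi$ has greater agreement than $\sigma$. Among rankings beginning with $1\succ2$, the ranking $\sigma$ is optimal, because it is optimal on every set avoiding $1$ and $2$. Hence no median begins with $1\succ2$.

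Suppose that some $z\ge3$ immediately precedes $2$, and swap them. An affected set of size $s$ gains $\frac12-\frac1{2s}$ if it contains $1$, and $r+\frac12-\frac1{2s+2}$ otherwise. Both gains are positive.

Suppose finally that $z\succ1\succ2$ are consecutive, and move $2$ in front of $z$. For a set $T$ of later candidates with $s=|T|+2\le k$, the sets $T\cup\{z,2\}$ and $T\cup\{1,2\}$ together gain
$$\left(r+\frac12-\frac1{2s+2}\right)+\left(\frac12-r-\frac1s\right)>0 .$$
The affected sets containing all three candidates also gain. Therefore every median begins with $2$, and the manipulation succeeds.

It remains to compare the thresholds. For $k=2$, the maximum is attained at $j=n$ and $\rho=(n-2)/(3(n-1))$. In general, the average of $c(S)$ over the sets of size $s$ in $\mathcal F_n$ is
$$\frac1{n-1}\left[(s-2)\frac{s-1}{2s}+(n-s)\frac s{2s+2}\right].$$
This is at least $(n-2)/(3(n-1))$ for $2\le s\le n$, and the inequality is strict for $s=3<n$. Hence $\kappa(k,n)>\kappa(2,n)$ for $k\geq3$ and $n\geq4$.

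Finally, $c(S)\le k/(2k+2)$, with equality when $|S|=k$ and $2\notin S$. The proportion of these sets in $\mathcal F_n$ tends to $1$ as $n\to\infty$. Thus $\rho\to k/(2k+2)$ and $\kappa(k,n)\to k/(3k+2)$. ∎

Our bounds on the optimal thresholds leave the leading constants open for $k\geq 3$.

**Question.** What are the exact values of $\alpha(3,n)$ and $\beta(3,n)$ for large $n$? Does $k^{-2}\log_2\sup_n\beta(k,n)$ converge as $k\to\infty$?

## References

1. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
2. S. Buss, T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *J. Comput. Syst. Sci.* 57, 1998.
3. S. F. de Rezende, O. Meir, J. Nordström, R. Robere. Nullstellensatz size-degree trade-offs from reversible pebbling. *Comput. Complexity* 30, 2021.
4. R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Inf. Comput.* 8, 2008.
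5. F. Durand. Why instant-runoff voting is so resilient to coalitional manipulation: phase transitions in the perturbed culture. arXiv:2510.14450, 2025.
6. F. Durand. Which voting rules are more resilient to coalitional manipulation? arXiv:2607.00758, 2026.
7. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41, 1973.
8. H. Gilbert, T. Portoleau, O. Spanjaard. Beyond pairwise comparisons in social choice: a setwise Kemeny aggregation problem. *Theoret. Comput. Sci.* 904, 2022.
9. D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
10. J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.
11. K. H. Kim, F. W. Roush. Statistical manipulability of social choice functions. *Group Decis. Negot.* 5, 1996.
12. M. Li, J. Tromp, P. Vitányi. Reversible simulation of irreversible computation. *Physica D* 120, 1998.
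13. N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.
14. K. Munsterhjelm. The resistant set. Election-methods mailing list and Electowiki.
15. X. K. Phung, S. Hamel. Optimal majority rules and quantitative Condorcet properties of setwise Kemeny voting schemes. arXiv:2304.14980, 2023.
16. M. Satterthwaite. Strategy-proofness and Arrow's conditions. *J. Econ. Theory* 10, 1975.
17. O. Williamson, T. Sargent. Social choice: a probabilistic approach. *Economic Journal* 77, 1967.
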